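# Weighted Shattering and the Sample Complexity of Relative-Error Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Long and Srinivasan determined, in terms of the pseudo-dimension, how many examples are needed to estimate the expectations of all functions in a class to small relative error. We ask whether a shattered point can instead be counted in proportion to its threshold, and ignored when its relative margin is small. With this weighted dimension, the logarithm in their bound must be squared, and squaring it is enough. If points with low thresholds may be chosen after the answers at high thresholds are known, the dimension is still at most a constant times the pseudo-dimension, and their bound holds unchanged. Both bounds are optimal up to constant factors. One consequence is that $O(k\log k\log N)$ random rows of an $N\times N$ Fourier matrix have the restricted isometry property of order $k$.

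**Keywords:** Sample complexity, relative error, pseudo-dimension, scale-sensitive dimension, chaining, restricted isometry.

## 1 Introduction

In Haussler's decision theoretic model [9], learning reduces to estimating the expectations of all members of a class $\mathcal F$ of $[0,1]$-valued functions from one sample. The error of an estimate is measured by

$$d_\nu(r,s)=\frac{|r-s|}{\nu+r+s}.$$

Li, Long and Srinivasan [12] showed that if $\mathcal F$ has pseudo-dimension $d$, then

$$O\left(\frac1{\alpha^2\nu}\left(d\log\frac1\nu+\log\frac1\delta\right)\right)\tag{1}$$

examples bring every sample average within $d_\nu$-distance $\alpha$ of its expectation, with probability $1-\delta$. They also proved a matching lower bound.

The pseudo-dimension counts the points that can be shattered around some thresholds, and then forgets the thresholds. For relative error they matter. Multiplying every function by $t$ does not change the pseudo-dimension, but it has the effect of replacing $\nu$ by $\nu/t$. This suggests that a point shattered at height $s$ should count about $\nu+s$, and should not count at all if its margin in $d_\nu$ is much smaller than $\alpha$. Call the largest total weight of a shattered set the *weighted dimension*. Does (1) hold with the weighted dimension in place of $d$?

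We show that it does not. For weighted dimension $w$, the best possible bound is

$$\Theta\left(\frac1{\alpha^2\nu}\left(w\log^2\frac1\nu+\log\frac1\delta\right)\right).$$

The extra logarithm appears because the places where a class is rich at small heights can depend on its behavior at large heights. We therefore define a *graded dimension*, in which points are shattered in batches, from the largest heights to the smallest, and each batch may depend on the earlier answers. We prove that (1) holds with the graded dimension in place of $d$. The graded dimension is at most $6d$, so this contains the theorem of [12]. We also show that the weighted dimension gives a lower bound for each individual class whose functions have a common zero.

Scale-sensitive dimensions for absolute error have been studied extensively [2, 15], with recent sharp results in [1, 3]. For relative error, the bounds of [12, 17] concern classes of finite pseudo-dimension. Combining [9] with [15] gives a bound in terms of the fat-shattering dimension at a scale of order $\alpha\nu$. The graded dimension is at most a constant times that dimension, and can be far smaller. For squares of linear functions on a Euclidean ball of high dimension, with $\alpha$ fixed, the fat-shattering dimension is $\Omega(1/\nu)$ and the graded dimension is $O(1)$.

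The same calculation for the $\ell_1$ ball shows that $O(k\log k\log N)$ random rows of a Fourier or Hadamard matrix preserve the norms of all $k$-sparse vectors to any fixed accuracy. The best earlier bound known to us is $O(k\log^2k\log N)$, due to Haviv and Regev [10]. For Hadamard matrices, our bound matches the lower bound $\Omega(k\log k\log(N/k))$ of [6] when, for example, $k=N^a$ with $0<a<1$ fixed.

Our upper bound follows [12] in symmetrizing and then chaining. As in [4], the links are measured by Shannon entropy, and as in [10], each function is split according to the size of its values. The new step bounds a weighted sum of the entropies at all sizes at once. It builds on the separating trees of Mendelson and Vershynin [15] and on Pajor's counting argument [16]. Adaptive shattering goes back to Littlestone [13]. Our lower bound ties together scaled copies of the example in [12] using error-correcting codes.

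## 2 Preliminaries

The domain $X$ is countable, and $0<\nu,\alpha,\delta\le1/2$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Entropy $H$ uses natural logarithms. We write $\mathbf E_P(f)$ for the expectation of $f$ under $P$, and $\hat{\mathbf E}_{\vec x}(f)$ for its average on a sample $\vec x$.

Call $\vec x$ *accurate* if $d_\nu(\hat{\mathbf E}_{\vec x}(f),\mathbf E_P(f))\le\alpha$ for all $f\in\mathcal F$. As in [12], $\mathrm{opt}(\mathcal F,\nu,\alpha,\delta)$ is the least size from which on an independent sample from any $P$ is accurate with probability at least $1-\delta$.

A *test* is a triple $(x,r,s)$ with $x\in X$ and $0\le r<s$. Its *weight* is $\nu+s$ and its *margin* is $d_\nu(r,s)$. A function $f$ answers *below* if $f(x)\le r$ and *above* if $f(x)\ge s$.

For a finite set $T$ of tests, let $\mathrm{wt}(T)$ be its total weight. For a class $\mathcal G$ and $b\in\{\text{below},\text{above}\}^T$, let $\mathcal G_b$ consist of the members of $\mathcal G$ that give the answers $b$. We say that $\mathcal G$ *shatters* $T$ if every $\mathcal G_b$ is nonempty. In that case $|T|\le\mathrm{Pdim}(\mathcal G)$, and the tests in $T$ use distinct points.

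The *weighted dimension* $\mathrm{Wdim}_{\nu,\beta}(\mathcal F)$ is the supremum of $\mathrm{wt}(T)$ over sets $T$ of tests of margin at least $\beta$ that $\mathcal F$ shatters.

Put $t_j=2^j\nu$, and let $L$ be the least integer with $2t_L\ge1+\nu$. Then $L=O(\log(1/\nu))$ and $\sum_{j=0}^Lt_j<3$. A test has *grade* $j$ if its weight is in $(t_j,2t_j]$. For nonempty $\mathcal G$, define $D_{-1}(\mathcal G)=0$ and

$$D_j(\mathcal G)=\sup_T\left(\mathrm{wt}(T)+\min_bD_{j-1}(\mathcal G_b)\right),$$

where $T$ ranges over the sets of tests of grade $j$ and margin at least $\beta$ that $\mathcal G$ shatters, including the empty set. The *graded dimension* is $\mathrm{Gdim}_{\nu,\beta}(\mathcal F)=D_L(\mathcal F)$.

In words, a questioner asks one batch of tests of each grade, heaviest first, and every sequence of answers must be given by some function. The graded dimension is the total weight that the questioner can guarantee. Each $D_j$ is monotone in the class and nonincreasing in $\beta$.

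**Lemma 1** $\mathrm{Wdim}_{\nu,\beta}(\mathcal F)\le\mathrm{Gdim}_{\nu,\beta}(\mathcal F)\le\min\{(L+1)\,\mathrm{Wdim}_{\nu,\beta}(\mathcal F),\ 6\,\mathrm{Pdim}(\mathcal F)\}$.

**Proof:** A shattered set can be asked one grade at a time. Conversely, each of the $L+1$ batches is shattered by $\mathcal F$, and the batch of grade $j$ has weight at most $2t_j\mathrm{Pdim}(\mathcal F)$. □

The lower bounds use three known facts.

**Lemma 2 ([11])** *If $Y$ is binomial with parameters $m$ and $p$, where $0<p,\epsilon\le1/2$ and $\epsilon^2pm\ge3$, then $\mathbf{Pr}(Y\le(1-\epsilon)pm)\ge e^{-9\epsilon^2pm}$.*

**Lemma 3 ([14])** *If $B_1,\dots,B_n$ count the occurrences of $n$ distinct points in an independent sample, then $\mathbf{Pr}(\forall i,\ B_i\ge a_i)\le\prod_i\mathbf{Pr}(B_i\ge a_i)$ for all $a_1,\dots,a_n$.*

**Lemma 4 ([12])** *For integers $d\ge1$, and for $\nu,\alpha\le1/100$ and $\delta\le1/5$, some class of pseudo-dimension $d$ has $\mathrm{opt}(\mathcal F,\nu,\alpha,\delta)\ge\frac c{\alpha^2\nu}\left(d\ln\frac1\nu+\ln\frac1\delta\right)$.*

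Let $c_0$ be the absolute constant of Theorem 6 below. Define $\mathrm{opt}_G(w,\nu,\alpha,\delta)$ as the supremum of $\mathrm{opt}(\mathcal F,\nu,\alpha,\delta)$ over all classes with $\mathrm{Gdim}_{\nu,c_0\alpha}(\mathcal F)\le w$. Define $\mathrm{opt}_W$ in the same way using $\mathrm{Wdim}$. Our main theorem determines both.

**Theorem 5** *For $w\ge6$, $\nu,\alpha\le1/100$ and $\delta\le1/5$,*

$$\mathrm{opt}_G(w,\nu,\alpha,\delta)=\Theta\left(\frac1{\alpha^2\nu}\left(w\log\frac1\nu+\log\frac1\delta\right)\right),$$

$$\mathrm{opt}_W(w,\nu,\alpha,\delta)=\Theta\left(\frac1{\alpha^2\nu}\left(w\log^2\frac1\nu+\log\frac1\delta\right)\right).$$

## 3 Upper bound

We prove a stronger bound, which discounts small margins.

**Theorem 6** *There are absolute constants $C$ and $c_0$ such that, for every class $\mathcal F$ of $[0,1]$-valued functions,*

$$\mathrm{opt}(\mathcal F,\nu,\alpha,\delta)\le\frac C{\alpha^2\nu}\left(\left(\int_{c_0\alpha}^1\sqrt{\mathrm{Gdim}_{\nu,\beta}(\mathcal F)\ln\frac1{\beta\nu}}\;d\beta\right)^2+\ln\frac1\delta\right).$$

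Given $\vec x\in X^{2m}$, let $Q$ be its empirical distribution. Let $U$ be the uniform distribution on $\{-1,1\}^m$, and for $\sigma\in\{-1,1\}^m$ put

$$S_\sigma(g)=\sum_{i=1}^m\sigma_i\,(g(x_i)-g(x_{m+i})).$$

The next lemma follows from Lemma 6 of [12] by writing swaps as signs. Keeping only one tail costs a factor of two.

**Lemma 7 ([9, 12])** *If $m\ge2/(\alpha^2\nu)$, a sample of size $m$ is inaccurate with probability at most*

$$4\sup_{\vec x\in X^{2m}}U\left\{\sigma:\exists f\in\mathcal F,\ S_\sigma(f)>\frac{\alpha m}2(\nu+\mathbf E_Q(f))\right\}.$$

In place of a union bound we use a standard entropy inequality.

**Lemma 8** *Let $\sigma$ be uniform on a set $B$ with $U(B)=p>0$, and let $g$ be a real-valued function on $X$ determined by $\sigma$. Then*

$$\mathbf E\,S_\sigma(g)\le\sqrt{8m\,\mathbf E\,\mathbf E_Q(g^2)\,\bigl(H(g)+\ln(1/p)\bigr)}.$$

**Proof:** For a fixed function $h$, Hoeffding's lemma gives $\mathbf E_U e^{\lambda S_\sigma(h)}\le\exp(2m\lambda^2\mathbf E_Q(h^2))$. Applying Jensen's inequality and optimizing $\lambda$, we get

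$$\mathbf E_U(S_\sigma(h)\mid A)\le\sqrt{8m\,\mathbf E_Q(h^2)\ln(1/U(A))}$$

for every nonempty event $A$. Take $A=\{\sigma\in B:g=h\}$, so that $U(A)=p\,\mathbf{Pr}(g=h)$. Now average over $h$ and use the Cauchy–Schwarz inequality. □

Let $I$ be a random variable with values in $\{0,\dots,K\}$. The *cut* at $a\in\{1,\dots,K-1\}$ has the three outcomes $I<a$, $I=a$ and $I>a$, with probabilities $p_-,p_0,p_+$. Its *gain* is $\min\{p_-,p_+\}$. The cut is *good* if its gain is positive and at least $p_0$.

**Lemma 9** *(a) Let $\gamma$ be the largest gain of a good cut, or $0$ if there is none. If $\mu$ is an integer median of $I$, then*

$$\mathbf E(I-\mu)^2\le12\,\mathbf{Pr}(I>0)+2K^2\gamma.$$

*(b) The entropy $h$ of a good cut is at least its gain. Moreover, for all real $y_-,y_0,y_+$,*

$$\exp\left(\tfrac25h+p_-y_-+p_0y_0+p_+y_+\right)\le\max\{e^{y_0},\ e^{y_-}+e^{y_+}\},$$

*where $e^{y_0}$ may be omitted if $p_0=0$.*

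**Proof:** (a) For $a\ge1$ let $u_a=\mathbf{Pr}(I\ge\mu+a)\le1/2$. If $u_{a+1}>u_a/2$, then the cut at $\mu+a$ is good and has gain $u_{a+1}$. So $u_{a+1}\le\max\{u_a/2,\gamma\}$, which gives $u_a\le2^{1-a}u_1+\gamma$. Therefore

$$\mathbf E\max\{I-\mu,0\}^2=\sum_{a=1}^K(2a-1)u_a\le6u_1+K^2\gamma.$$

The lower tail is handled in the same way. Finally, $\mathbf{Pr}(I\ne\mu)\le2\,\mathbf{Pr}(I>0)$, because either $\mu=0$ or $\mathbf{Pr}(I>0)\ge1/2$.

(b) Since $\ln(1/p)\ge1-p$, we have $h\ge1-\max\{p_-,p_0,p_+\}$, which is at least the gain.

Let $q=p_-/(1-p_0)$, and let $h_2$ be the binary entropy function. Goodness gives $p_0\le\min\{q,1-q,1/3\}$, so

$$h=h_2(p_0)+(1-p_0)h_2(q)\le\tfrac52(1-p_0)h_2(q).$$

By concavity of the logarithm, $h_2(q)+qy_-+(1-q)y_+\le\ln(e^{y_-}+e^{y_+})$. The exponent in the statement is therefore at most $p_0y_0+(1-p_0)\ln(e^{y_-}+e^{y_+})$. □

For $f\in\mathcal F$ and $0\le j\le L$, define

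$$f_j=\min\{t_j,\ \max\{0,\ f+\nu-t_j\}\}.$$

Then $f=\sum_jf_j$, and at each point,

$$\sum_jt_j\mathbf 1[f_j>0]\le2(\nu+f).\tag{2}$$

The next lemma is the main step. It approximates all the pieces $f_j$ within one entropy budget, with no factor for the number of pieces.

**Lemma 10** *Let $K\ge2$ be an integer, and suppose $w=\mathrm{Gdim}_{\nu,1/(4K)}(\mathcal F)$ is finite. Let $f$ be a random member of $\mathcal F$ taking finitely many values, let $Q$ be a distribution on $X$, and put $M=\nu+\mathbf E\,\mathbf E_Q(f)$. There are functions $g_0,\dots,g_L$, determined by $f$, such that*

$$\sum_jt_jH(g_j)\le C\left(w\ln\frac K\nu+1\right),\tag{3}$$

$$\sum_j\frac{\mathbf E\,\mathbf E_Q((f_j-g_j)^2)}{t_j}\le\frac{CM}{K^2},\qquad\sum_j\mathbf E\,\mathbf E_Q|f_j-g_j|\le\frac{CM}K.\tag{4}$$

**Proof:** Let $I_j(x)=\lfloor Kf_j(x)/t_j\rfloor\in\{0,\dots,K\}$, and set

$$\Lambda=6\ln(K/\nu),\qquad n=\lceil(w+1)e^\Lambda/K\rceil,\qquad B=1+nKe^{-\Lambda}\le w+3.$$

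*The partitions.* Fix points $z_{j,i}$ for $0\le j\le L$ and $1\le i\le n$. Starting from a single cell, we refine a partition of the support of $f$ in phases $j=L,\dots,0$. At step $i$ of phase $j$, consider in each cell the conditional distribution of $I_j(z_{j,i})$. If it has a good cut, split the cell by a good cut of largest gain, discarding the middle part if it is empty. Otherwise leave the cell alone. Let $Z_j$ be the cell containing $f$ after phase $j$, and let $Z_{L+1}$ be the whole support.

With a cut at $a$ we associate the test $(z_{j,i},r,s)$, where

$$r=t_j(1+a/K)-\nu,\qquad s=r+t_j/K.$$

It has grade $j$ and margin at least $1/(4K)$. All functions in the lower part answer below, and all those in the upper part answer above. At most $nK$ different tests arise in a phase.

*The entropy.* For a cell $\mathcal G$ present at the start of phase $j$, define

$$A_j(\mathcal G)=\sum_{i=0}^jt_i\,H(Z_i\mid Z_{i+1},\ f\in\mathcal G),$$

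and put $A_{-1}=0$. With $D_j$ taken at margin $1/(4K)$, we claim that

$$\tfrac25A_j(\mathcal G)\le(\Lambda+1)D_j(\mathcal G)+B\sum_{i=0}^jt_i.\tag{5}$$

This is trivial for $j=-1$. For the inductive step, consider the tree of splits of $\mathcal G$ during phase $j$. To each node $v$ assign

$$y(v)=\frac25\left(H(Z_j\mid f\in v)+\frac{\mathbf E(A_{j-1}(Z_j)\mid f\in v)}{t_j}\right).$$

At the root this is $2A_j(\mathcal G)/(5t_j)$, and at a leaf $v$ it is $2A_{j-1}(v)/(5t_j)$. By the chain rule for entropy and Lemma 9(b), an internal node $v$ with children $v_-,v_0,v_+$ satisfies

$$e^{y(v)}\le\max\{e^{y(v_0)},\ e^{y(v_-)}+e^{y(v_+)}\}.$$

At each node keep either the middle child or the two outer children, whichever attains the maximum. The set $\mathcal L$ of surviving leaves satisfies

$$e^{y(\mathcal G)}\le\sum_{v\in\mathcal L}e^{y(v)}.\tag{6}$$

Say that $\mathcal L'\subseteq\mathcal L$ *realizes* a set $T$ of the tests of this phase if, for every answer vector $b$ on $T$, some cell of $\mathcal L'$ is contained in $\mathcal G_b$. We show by induction on $|\mathcal L'|$ that $\mathcal L'$ realizes at least $|\mathcal L'|$ sets. A single leaf realizes the empty set. If there are several leaves, the test $\tau$ at their lowest common ancestor divides them into a nonempty lower part and a nonempty upper part. Neither part realizes a set containing $\tau$. If both realize $T$, then $\mathcal L'$ realizes both $T$ and $T\cup\{\tau\}$. So the count for $\mathcal L'$ is at least the sum of the counts for its parts.

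Partition $\mathcal L$ into the sets

$$\mathcal L_k=\{v\in\mathcal L:\ kt_j\le D_j(\mathcal G)-D_{j-1}(v)<(k+1)t_j\},\qquad k=0,1,\dots$$

If $\mathcal L_k$ realized $k+1$ tests, the definition of $D_j$ would give

$$D_j(\mathcal G)\ge(k+1)t_j+\min_{v\in\mathcal L_k}D_{j-1}(v)>D_j(\mathcal G),$$

which is impossible. Hence

$$|\mathcal L_k|\le\sum_{i\le k}\binom{nK}i\le e^{k\Lambda}(1+e^{-\Lambda})^{nK}\le e^{k\Lambda+B-1}.$$

Put $Y=\bigl((\Lambda+1)D_j(\mathcal G)+B\sum_{i<j}t_i\bigr)/t_j$. By (5) for $j-1$, each $v\in\mathcal L_k$ has $y(v)\le Y-k(\Lambda+1)$. So (6) gives

$$e^{y(\mathcal G)}\le e^{Y+B-1}\sum_{k\ge0}e^{-k}\le e^{Y+B},$$

which proves (5).

Taking $j=L$, we obtain, for every choice of the points,

$$A:=\sum_jt_jH(Z_j\mid Z_{j+1})\le C(w\Lambda+1).\tag{7}$$

Since $H(Z_j)=\sum_{i\ge j}H(Z_i\mid Z_{i+1})$ and $\sum_{j\le i}t_j\le2t_i$, we also have $\sum_jt_jH(Z_j)\le2A$. Thus (3) holds whenever each $g_j$ is determined by $Z_j$.

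*The error.* Let $\mu_j(x)$ be an integer $\mu$ minimizing $\mathbf E((I_j(x)-\mu)^2\mid Z_j)$. Put

$$g_j=t_j\mu_j/K,\qquad e_j=\mathbf E\,\mathbf E_Q((I_j-\mu_j)^2).$$

Now draw the points $z_{j,i}$ independently from $Q$, and write $\mathbf E_z$ for the average over them.

The partition just before step $i$ of phase $j$ is coarser than the one after the phase. So $e_j$ is at most the mean squared error of the conditional medians in that earlier partition. That partition is also independent of $z_{j,i}$, so on average its error can be evaluated at $z_{j,i}$. Applying Lemma 9 in each cell gives

$$\mathbf E_ze_j\le12\,\mathbf E\,Q\{f_j>0\}+2K^2\,\mathbf E_zh_{j,i},$$

where $h_{j,i}$ is the entropy of the outcome of this step given the preceding cell. We have $\sum_ih_{j,i}=H(Z_j\mid Z_{j+1})$. Average over $i$, multiply by $t_j$ and sum over $j$. By (2) and (7),

$$\mathbf E_z\sum_jt_je_j\le24M+\frac{2K^2}n\,\mathbf E_zA\le24M+C\Lambda K^3e^{-\Lambda}\le CM,$$

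where the last step uses $\Lambda K^3e^{-\Lambda}\le\nu^3\le M$.

Fix points for which $\sum_jt_je_j\le CM$. We have

$$|f_j-g_j|\le\frac{t_j}K\bigl(\mathbf 1[f_j>0]+|I_j-\mu_j|\bigr),$$

and $|I_j-\mu_j|\le(I_j-\mu_j)^2$ because the difference is an integer. Together with (2), this proves (4). □

**Proof of Theorem 6:** We may assume that the integral is finite. Fix $\vec x\in X^{2m}$, and suppose the event in Lemma 7 has probability $p>0$. Let $\sigma$ be uniform on that event, and let $f$ be a function that witnesses it for $\sigma$. With $M=\nu+\mathbf E\,\mathbf E_Q(f)$,

$$\mathbf E\,S_\sigma(f)\ge\alpha mM/2.\tag{8}$$

Let $k_0$ be the least integer with $2^{k_0}\ge C_1/\alpha$, where $C_1$ is a large absolute constant, and put $c_0=1/(16C_1)$. For $1\le k\le k_0$, let $g_j^k$ be the functions given by Lemma 10 with $K=2^k$, and let $w_k=\mathrm{Gdim}_{\nu,2^{-k-2}}(\mathcal F)$. Put $g_j^0=0$. These zero functions satisfy (4) with $K=1$, because $f_j^2/t_j\le f_j$.

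Since $|S_\sigma(g)|\le2m\,\mathbf E_Q|g|$, the second part of (4) gives

$$\mathbf E\,S_\sigma\Bigl(f-\sum_jg_j^{k_0}\Bigr)\le\alpha mM/4\tag{9}$$

when $C_1$ is large enough.

Let $\Delta_j^k=g_j^k-g_j^{k-1}$, so that $H(\Delta_j^k)\le H(g_j^k)+H(g_j^{k-1})$. By Lemma 8, the Cauchy–Schwarz inequality, (3) and (4),

$$\begin{aligned}\sum_j\mathbf E\,S_\sigma(\Delta_j^k)&\le\sqrt{8m}\left(\sum_j\frac{\mathbf E\,\mathbf E_Q((\Delta_j^k)^2)}{t_j}\right)^{1/2}\left(\sum_jt_j\Bigl(H(\Delta_j^k)+\ln\frac1p\Bigr)\right)^{1/2}\\&\le C2^{-k}\sqrt{mM\left(w_k\ln\frac{2^k}\nu+\ln\frac ep\right)}.\end{aligned}$$

Sum over $k$, combine with (8) and (9), and divide by $\sqrt{mM}$. Since $M\ge\nu$,

$$\alpha\sqrt{\nu m}\le C\sum_{k=1}^{k_0}2^{-k}\sqrt{w_k\ln\frac{2^k}\nu}+C\sqrt{\ln\frac ep}.$$

The $k$th term of the sum is at most eight times the part of the integral in the theorem over $[2^{-k-3},2^{-k-2}]$, and this interval lies in $[c_0\alpha,1]$. So if $m$ is at least the stated bound, with a suitable constant, then $p\le\delta/4$. Lemma 7 completes the proof. □

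Since $\int_0^1\sqrt{\ln(1/(\beta\nu))}\,d\beta=O(\sqrt{\ln(1/\nu)})$, Theorem 6 gives the first upper bound of Theorem 5. The second follows from the first and Lemma 1.

## 4 Lower bounds

Lemmas 1 and 4, with $d=\lfloor w/6\rfloor$, give the lower bound on $\mathrm{opt}_G$. They also give the $\log(1/\delta)$ term for $\mathrm{opt}_W$, and the whole bound on $\mathrm{opt}_W$ when $\nu$ exceeds any fixed constant. It remains to obtain $w\log^2(1/\nu)$ for sufficiently small $\nu$.

Let $\ell=\lfloor\frac1{10}\log_2(1/\nu)\rfloor$ and $n=2^\ell-1$. Our class has layers $j=0,\dots,\ell-1$, and layer $j$ has $d_j=2^jd$ *types*. Its functions are indexed by sequences $\omega=(\omega_0,\dots,\omega_{\ell-1})$ with $\omega_j\in\{0,\dots,n\}^{d_j}$.

For each $j$ and each integer $u\ge0$ with $2^u\le j$, we encode the prefix $(\omega_0,\dots,\omega_{j-2^u})$ as a word of length $d_j$ over an alphabet of size

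$$q_u=\lfloor4^{u+1}2^{2\ell\rho_u}\rfloor,\qquad\text{where }\rho_u=4^u2^{-2^u}.$$

We require that the words of distinct prefixes agree in fewer than $4^{-u}d_j$ positions.

Such words can be chosen greedily. With $A=\lceil4^{-u}d_j\rceil$, there are at most $2^{2\ell\rho_uA}$ prefixes. Each chosen word excludes at most a fraction

$$\binom{d_j}Aq_u^{-A}\le(e4^u/q_u)^A\le2^{-2\ell\rho_uA}$$

of all words, so a word is always available.

For a type $a$ in layer $j$, let the *tag* $\tau_{j,a}(\omega)$ be the tuple of the $a$th symbols of these words, one for each $u$. It depends only on $\omega_0,\dots,\omega_{j-1}$. Since $\sum_u\rho_u<3$ and $u\le\log_2\ell$, there are at most $2^{7\ell}$ possible tags when $\ell$ is large.

The domain consists of a point $x_0$ and all tuples $(j,a,\tau,b)$, where $a$ is a type in layer $j$, $\tau$ is a possible tag, and $1\le b\le n$. There are at most $d2^{9\ell}$ tuples. The function $f_\omega$ equals $2^{-j}$ at $(j,a,\tau_{j,a}(\omega),\omega_{j,a})$ whenever $\omega_{j,a}\ne0$, and is zero elsewhere. Let $\mathcal H_{d,\nu}$ be the class of all $f_\omega$.

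**Theorem 11** *Let $d\ge1$ be an integer, let $\alpha\le1/100$ and $\delta\le1/5$, and let $\nu$ be below a sufficiently small absolute constant. Then $\mathrm{Wdim}_{\nu,\beta}(\mathcal H_{d,\nu})\le6d$ for every $\beta>0$, and*

$$\mathrm{opt}(\mathcal H_{d,\nu},\nu,\alpha,\delta)\ge\frac{cd}{\alpha^2\nu}\ln^2\frac1\nu.$$

**Proof:** Let $T$ be a nonempty shattered set, and let $T_j$ be its tests in layer $j$. Each of them has weight at most $\nu+2^{-j}\le2^{1-j}$. Some $f_\omega$ answers above to all of $T$, so the tests in $T_j$ have distinct types.

Let $i$ be the least index with $T_i\ne\emptyset$. Choose $f_{\omega'}$ that answers below to one test of $T_i$ and above to all other tests. Then $\omega$ and $\omega'$ differ in some layer at most $i$.

Take $j>i$, and choose $u$ with $2^u\le j-i<2^{u+1}$. The prefixes of $\omega$ and $\omega'$ through layer $j-2^u$ differ. Both functions are nonzero at all points of $T_j$, so their tags agree on those types. Hence $|T_j|<4^{-u}d_j$, and

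$$\mathrm{wt}(T)\le2d\Bigl(1+\sum_{u\ge0}2^u4^{-u}\Bigr)=6d.$$

For the sample size, let $P$ give probability $p=\nu/(\ell d)$ to each tuple and the remaining probability to $x_0$. Set

$$\epsilon=5\alpha,\qquad m=\left\lfloor\frac{\ln n}{18\epsilon^2p}\right\rfloor=\Theta\left(\frac{d\ell^2}{\alpha^2\nu}\right).$$

Call a tuple *deficient* if it occurs at most $(1-\epsilon)pm$ times in a sample of size $m$. For large $\ell$, Lemma 2 shows that this has probability at least $n^{-1/2}$. By Lemma 3, for fixed $j,a,\tau$, the probability that none of the $n$ tuples $(j,a,\tau,b)$ is deficient is at most $e^{-\sqrt n}$.

Call a type *usable* if it has a deficient tuple for every tag. A type is unusable with probability at most $2^{7\ell}e^{-\sqrt n}\le1/4$. The sum of $2^{-j}$ over all types in all layers is $\ell d$. By Markov's inequality, with probability at least $1/2$ the usable types contribute at least half of this sum.

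In that event, choose $\omega_0,\omega_1,\dots$ in order. When layer $j$ is reached, its tags are already determined. Select a deficient tuple for each usable type, and set $\omega_{j,a}=0$ for the other types. The resulting function $f$ satisfies $\mathbf E_P(f)\ge\nu/2$ and $\hat{\mathbf E}_{\vec x}(f)\le(1-\epsilon)\mathbf E_P(f)$. Therefore

$$d_\nu(\hat{\mathbf E}_{\vec x}(f),\mathbf E_P(f))\ge\frac{\epsilon\,\mathbf E_P(f)}{\nu+2\,\mathbf E_P(f)}\ge\frac\epsilon4>\alpha,$$

and $\mathrm{opt}(\mathcal H_{d,\nu},\nu,\alpha,\delta)>m$. □

This completes the proof of Theorem 5. Next we give a lower bound for individual classes. Some hypothesis is needed, since for functions with values in $[1/2,1]$ a small $\nu$ has almost no effect. A common zero suffices, and adding such a point to the domain changes neither dimension.

**Theorem 12** *Suppose all members of $\mathcal F$ vanish at some point $x_0$. If $\beta\ge C\alpha$ and $\delta\le1/5$, then*

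$$\mathrm{opt}(\mathcal F,\nu,\alpha,\delta)\ge\frac{c\beta^2}{\alpha^2\nu}\,\mathrm{Wdim}_{\nu,\beta}(\mathcal F).$$

**Proof:** Take a nonempty shattered set of tests $(x_i,r_i,s_i)$ of margin at least $\beta$, with weights $w_i$ and total weight $W$. There are at most $W/\nu$ tests. Let $P$ give each $x_i$ probability $\nu/(2W)$ and give the rest to $x_0$. Let $N_i$ count the occurrences of $x_i$ in a sample of size $m$, and put

$$\lambda=\frac{\nu m}{2W},\qquad Y=\sum_iw_i|N_i-\lambda|.$$

Suppose the sample is accurate. For either choice of sign, the numbers $u_i=\pm(N_i-\lambda)-\alpha(N_i+\lambda)$ satisfy $\sum_iu_if(x_i)\le\alpha\nu m$ for all $f\in\mathcal F$. Choose $f$ to answer above where $u_i>0$ and below elsewhere. This gives

$$\sum_i\bigl(u_ir_i+\max\{u_i,0\}(s_i-r_i)\bigr)\le2\alpha\lambda W.$$

Adding the inequalities for the two signs, and using $s_i-r_i\ge\beta w_i$, we get

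$$\beta Y\le4\alpha\lambda W+\alpha\sum_i(r_i+s_i)(N_i+\lambda)\le8\alpha\lambda W+2\alpha Y.$$

So an accurate sample has $Y\le16\alpha\lambda W/\beta$.

Each $N_i$ is binomial with success probability at most $1/2$, so its point probabilities are $O(\lambda^{-1/2})$. Hence there is $c_1>0$ such that $\mathbf{Pr}(|N_i-\lambda|\le c_1\sqrt\lambda)\le1/4$ whenever $\lambda$ exceeds an absolute constant. By Markov's inequality, $Y\ge c_1\sqrt\lambda\,W/2$ with probability at least $1/2$.

Take the largest $m$ for which $\sqrt\lambda<c_1\beta/(32\alpha)$. The hypothesis $\beta\ge C\alpha$ makes $\lambda$ large enough, and the two bounds on $Y$ are incompatible. So the sample is inaccurate with probability at least $1/2$, and $m=2\lambda W/\nu$ has the required size. □

## 5 Squares of linear functions

Write $\langle u,v\rangle=\sum_iu_iv_i$ on $\mathbf C^N$. Call a norm *$\kappa$-smooth* if for each $y$ there is a $y^*$ such that, for all $z$,

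$$\|y+z\|^2\le\|y\|^2+2\,\mathrm{Re}\langle y^*,z\rangle+\kappa\|z\|^2.$$

It is standard that the $\ell_p$ norm is $(p-1)$-smooth for $2\le p<\infty$. We denote the dual norm by $\|\cdot\|_*$.

**Theorem 13** *Fix a $\kappa$-smooth norm. For each $x\in X$, let $\|v_x\|\le R$, and let $\psi_x:\mathbf C\to[0,1]$ be 1-Lipschitz. Let $\mathcal F$ consist of the functions $f_u(x)=\psi_x(\langle u,v_x\rangle)^2$ with $\|u\|_*\le1$. Then $\mathrm{Gdim}_{\nu,\beta}(\mathcal F)\le600\kappa R^2/\beta^2$, and*

$$\mathrm{opt}(\mathcal F,\nu,\alpha,\delta)=O\left(\frac1{\alpha^2\nu}\left(\kappa R^2\log^2\frac1\alpha\,\log\frac1{\alpha\nu}+\log\frac1\delta\right)\right).$$

Up to scaling, this covers bounded smooth nonnegative losses of linear predictors, since their square roots are Lipschitz. For fixed $\alpha$ it has one logarithm, where the more general bound of [18] has three. For plain squares, a single logarithm was obtained in [8] at the cost of a higher power of $\kappa$. The proof combines the $p$-norm algorithm [7] with a weighted vote among branching copies of an on-line learner, as in [5].

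**Proof:** Suppose the questioner can guarantee total weight $W$. We answer the tests one at a time, while keeping a finite multiset of states $(y,b)\in\mathbf C^N\times[0,\infty)$. Initially the only state is $(0,0)$. Put $\eta=1/(\kappa R^2)$.

For a test $(x,r,s)$ of grade $j$, let $t=t_j$ and $\theta=\beta\sqrt t/6$. A state $(y,b)$ has mass $8^{-b/t}$. It predicts above if

$$\psi_x(\eta\langle y^*,v_x\rangle)\ge(\sqrt r+\sqrt s)/2,$$

and below otherwise. We answer so that states with at least half the mass are wrong. Each wrong state is replaced by the four states $(y+\theta\zeta v_x,\ b+t)$ with $\zeta^4=1$.

The replacements of a state together have half its mass, so the total mass is multiplied by at most $3/4$. Thus

$$\Phi=t\ln\sum_{(y,b)}8^{-b/t}$$

decreases by at least $t\ln(4/3)$, which is at least one seventh of the weight of the test. Passing to a lower grade cannot increase $\Phi$, because $e^\Phi=\|(8^{-b})\|_{1/t}$ is nondecreasing in $t$. Initially $\Phi=0$, so at the end every state has

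$$b\ln8\ge W/7.\tag{10}$$

Some $f_u$ gives all of our answers. We follow one line of states, beginning with $(0,0)$. Whenever the current state is wrong, the Lipschitz property gives

$$|\langle u-\eta y^*,v_x\rangle|\ge\frac{\sqrt s-\sqrt r}2\ge\frac{\beta(\nu+s)}{4\sqrt{\nu+s}}\ge\frac{\beta\sqrt t}4.$$

So some $\zeta$ has $\mathrm{Re}(\zeta\langle u-\eta y^*,v_x\rangle)\ge\theta$, and we follow the corresponding replacement. By smoothness, the quantity

$$\mathrm{Re}\langle u,y\rangle-\frac\eta2\|y\|^2$$

then increases by at least $\theta^2/2=\beta^2t/72$, while $b$ increases by $t$. This quantity starts at $0$ and never exceeds $1/(2\eta)$. The last state on the line therefore has $b\le36\kappa R^2/\beta^2$. With (10), this gives $W\le600\kappa R^2/\beta^2$. The sample size follows from Theorem 6. □

**Corollary 14** *Let $A$ be an $N\times N$ unitary matrix whose entries have modulus at most $\mu/\sqrt N$. Let $2\le k\le N$ and $0<\epsilon\le1/2$. Form $\tilde A$ from $m$ independent uniformly random rows of $A$, each multiplied by $\sqrt{N/m}$. If*

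$$m\ge\frac{C\mu^2k}{\epsilon^2}\left(\log^2\frac1\epsilon\,\log\frac{\mu k}\epsilon\,\log N+\log\frac1\delta\right),$$

*then with probability at least $1-\delta$, every $k$-sparse unit vector $a\in\mathbf C^N$ satisfies $\bigl|\|\tilde Aa\|_2^2-1\bigr|\le\epsilon$.*

**Proof:** Let $P$ be uniform on the row indices, and let $v_x$ be row $x$ multiplied by $\sqrt N/\mu$. Use the $\ell_p$ norm with $p=\max\{2,\ln N\}$, so that $\|v_x\|_p\le e$. Take $\psi_x(z)=\min\{1,|z|\}$.

For a $k$-sparse unit vector $a$, the vector $u=a/\sqrt k$ has $\|u\|_*\le\|u\|_1\le1$. In particular $f_u(x)=|\langle u,v_x\rangle|^2$. With $\nu=1/(\mu^2k)$,

$$\mathbf E_P(f_u)=\nu,\qquad\hat{\mathbf E}_{\vec x}(f_u)=\nu\|\tilde Aa\|_2^2.$$

Apply Theorem 13 with $\alpha=\epsilon/4$. On an accurate sample, $\bigl|\|\tilde Aa\|_2^2-1\bigr|\le3\alpha/(1-\alpha)\le\epsilon$. □
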